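\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,float,url}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ct}{\mathcal{C}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\boldsymbol{\Gamma}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Reg}{\mathrm{Reg}}

\begin{document}
\title{The Tradeoff Between Memory and Demonstrations\\ in Imitating Markov Decision Policies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to match the average reward of an expert from samples of its stationary state-action distribution, when the dynamics and the reward are unknown. The expert is memoryless, mixes quickly, and belongs to a known class of $N$ policies. Logarithmically many samples suffice to predict its actions. The resulting regret bound, however, contains the condition number of the \emph{learned} policy, which the data do not control. We determine the price of a guarantee free of this quantity. If the deployed controller has $M\le N$ memory states, then, up to logarithmic factors,
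\[
\max\{N/M^2,\ (N/M)^{2/3}\}
\]
demonstrations are necessary and sufficient for a fixed small regret. A stationary policy thus needs about $N$ demonstrations, and the exponent changes at $M=N^{1/4}$. With slightly more than $N$ states, $m$ demonstrations give regret $O(\sqrt{\log N/m})$, with no condition number in the bound. For Boltzmann experts that use $r$ of $n$ features, logarithmic sample complexity sets in at a sharp threshold of $r\log_2 n$ bits of memory.
\end{abstract}

\section{Introduction}

A finite Markov Decision Process (MDP) always has a memoryless optimal policy. When a memoryless expert is observed in such a process, it is therefore natural to fit a memoryless policy to its actions. This requires no model of the system, and the number of observations needed grows only logarithmically with the number of candidate policies.

Hanawal, Liu, Zhu and Paschalidis~\cite{HLZP} analyzed this approach under the average reward criterion. Their expert is a Boltzmann policy that uses a few of $n$ features, and their \emph{demonstrations} are independent draws from its stationary state-action distribution. With a sample size logarithmic in $n$, regularized logistic regression attains excess log-loss $\varepsilon$. The loss in average reward, or \emph{regret}, is then $O(\hat\kappa\sqrt\varepsilon)$, where $\hat\kappa$ is a condition number of the chain induced by the estimate.

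The factor $\hat\kappa$ leaves open whether few demonstrations really yield good long-run behavior. A policy that runs for long enough reaches states that the demonstrations did not cover. The expert may leave these states at once while the estimate stays in them. We would like a guarantee that assumes something about the expert only.

We show that the cost of such a guarantee is governed by the memory of the deployed controller. This memory is not needed to represent the expert or to infer a hidden state. Nor does it store feedback, since the controller never sees a reward or a new demonstration. Its role is to notice that the controller has left the expert's regime. We find how many demonstrations are needed for every amount of memory.

\subsection{Related Work}

For finite horizons, \cite{DAgger} limits the accumulation of errors by querying the expert on the learner's trajectories, and \cite{Raj} gives minimax rates for tabular problems. In \cite{FBM}, log-loss cloning is shown to need only $O(\log N)$ trajectories. There each demonstration is as long as the deployment, whereas here finitely many state-action pairs must support an arbitrarily long one. For the average reward, \cite{Zah} obtains logarithmic sample complexity when the dynamics are known and the reward is linear in known features.

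Several papers point to a role for memory. In continuous control, \cite{SPJ} proves that smooth Markov imitators can fail on stable experts and that richer policies, including non-Markov ones, circumvent the construction. The memory needed to reproduce an expert under partial observability is studied in \cite{Li}. We know of no earlier bound that trades the memory of a controller against the number of demonstrations of a fully observed, memoryless expert.

Memory-sample tradeoffs such as \cite{Raz,Sha,GHPS} restrict an algorithm while it reads its samples. Our learner is unrestricted, and only its output must be small. The automata we use are those of Hellman and Cover~\cite{HC,CH}. From them we take the use of very rare transitions to shape a stationary distribution, and the principle that detecting a bias $b$ takes about $1/b$ states.

Other ingredients are also borrowed. Disagreement among plausible policies signals unfamiliar states in \cite{DRIL}. We compress this signal with a linear sketch~\cite{AMS} and a randomized counter~\cite{Mor}. Our lower bounds hide one coordinate among many, as in \cite{Sha}, and use the entropy argument of \cite{IMR}.

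\subsection{Contributions}

Our main result is that the sample complexity of imitation with $M$ memory states is $\max\{N/M^2,(N/M)^{2/3}\}$, up to logarithmic factors. The upper bound holds for every class of $N$ randomized policies. The lower bound holds for every learner, already in the model of \cite{HLZP} with two actions, one relevant feature, and an expert whose ergodic coefficient is at most $2/3$. In particular, no estimator of a stationary policy satisfies the guarantee of \cite{HLZP} with the expert's condition number in place of $\hat\kappa$.

The exponents arise as follows. After $m$ demonstrations, about $N/m$ surviving candidates disagree with the estimate at a typical state. One that disagrees persistently can be detected against this background by a counter with $\sqrt{N/m}$ states, in $N/m$ steps. The estimate strays about once in $m$ steps, so this is fast enough if $N\le m^2$. Otherwise one counter, with $\sqrt m$ states, can watch only $m^2$ candidates. The controller must then also remember which of $N/m^2$ groups to watch, for a total of $N/m^{3/2}$ states. The lower bound shows that no other use of memory does substantially better.

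We also give a controller whose regret bound contains no condition number, and we locate the memory threshold for general sparse Boltzmann experts.

Section~\ref{sec:setup} formulates the problem. Section~\ref{sec:alg} describes the algorithms, and Section~\ref{sec:est} analyzes the estimation step. Section~\ref{sec:main} states the results. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:concl} discusses limitations.

\textbf{Notational conventions.} Matrices and parameter vectors are bold, and a prime on a vector denotes its transpose. Distributions are row vectors, and $\|\cdot\|=\frac12\|\cdot\|_1$ is the total variation norm. The \emph{overlap} of distributions $w,\tilde w$ is $\sum_x\min\{w(x),\tilde w(x)\}=1-\|w-\tilde w\|$. Logarithms are natural unless a base is shown, and $\KL$ is relative entropy.

\section{Problem Formulation}\label{sec:setup}

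Consider an MDP with a finite state set $\X$, a set $\A$ of at most $H$ actions, transition probabilities $P(y|x,a)$, rewards $R(x,a)\in[0,1]$ and an arbitrary initial state. A \emph{policy} is a randomized stationary policy $\mu(a|x)$, and $\bP_\mu$ is its transition matrix. Write $(w\otimes\mu)(x,a)=w(x)\mu(a|x)$. If $\bP_\mu$ has a unique stationary distribution $\pi_\mu$, put $\eta_\mu=\pi_\mu\otimes\mu$.

\begin{defi}
The ergodic coefficient and the condition number of a stochastic matrix $\bP$ are
\[
\tau(\bP)=\max_{x,y}\|\bP(x,\cdot)-\bP(y,\cdot)\|,\qquad
\chi(\bP)=1+\sum_{t\ge1}\tau(\bP^t).
\]
\end{defi}

The expert $\mu^*=\mu_{j^*}$ belongs to a class $\Pi=\{\mu_1,\dots,\mu_N\}$. Denote its transition matrix and stationary distributions by $\bP_*$, $\pi^*$ and $\eta^*$. Our only assumption on the dynamics is that
\begin{equation}\label{eq:mix}
\tau(\bP_*^{\ell})\le 1-\ell/\kappa
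\end{equation}
for a given integer $\ell\ge1$ and a given $\kappa\ge\ell$. Every irreducible aperiodic chain satisfies this for some $\ell$ and $\kappa$. For $\ell=1$, the least valid $\kappa$ is $1/(1-\tau(\bP_*))$, which is one of the condition numbers of \cite{HLZP} evaluated at the expert. We set $h=H^\ell\kappa$.

\begin{defi}
An $M$-state controller $\Ct$ consists of a memory set of size at most $M$, an initial memory, and a time-invariant kernel $\Ct(a,s^+|x,s)$. In state $x$ with memory $s$, it draws the action $a$ and the next memory $s^+$ from this kernel.
\end{defi}

Policies are the controllers with $M=1$. The kernel is arbitrary, so $M$ counts only what changes at run time. The pairs (state, memory) form a finite Markov chain, called the \emph{closed-loop chain}. Hence the laws of the state-action pairs have a Ces\`aro limit $\eta_\Ct$. The regret is
\[
\Reg(\Ct)=\sum_{x,a}\big(\eta^*(x,a)-\eta_\Ct(x,a)\big)R(x,a)\ \le\ \|\eta_\Ct-\eta^*\|.
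\]

A \emph{learner} knows $\X,\A,\Pi,\ell,\kappa$ and receives $m$ independent samples $(x_i,a_i)$ from $\eta^*$. It returns a controller, possibly at random. It knows neither $P$ nor $R$. Fix $H,\ell,\kappa$ and $\varepsilon$. We define $m^*(N,M)$ as the least $m\ge1$ such that, for every $\X$, $\A$ and class of $N$ policies, some learner returns $M$-state controllers with $\E\,\Reg\le\varepsilon$ for all MDPs and experts satisfying \eqref{eq:mix}.

We also consider the class $\mathcal B(n,r,K)$ of \cite{HLZP}. Given known features $\boldsymbol\phi(x,a)\in[0,1]^n$, it consists of the policies $\mu_{\bt}(a|x)\propto\exp\{\bt'\boldsymbol\phi(x,a)\}$ where $\bt\in[-K,K]^n$ has at most $r$ nonzero entries.

\section{Constructing the controller}\label{sec:alg}

The construction has three parts. The first fits a policy by the progressive mixture rule~\cite{YB} and lists the candidates that agree with it on held-out states.

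\begin{algorithm}[H]
\caption{Estimation from $2k$ demonstrations.}\label{alg:est}
\emph{Initialization:} Fix $0<\delta\le1/2$ and let $\alpha=8\log(2N)/(k\delta)$.

\emph{Training:} For $t\le k$, let $\bar\mu_t$ be the average of the $\mu_j$ with weights proportional to $\prod_{i<t}\mu_j(a_i|x_i)$. Put $\hat\mu=k^{-1}\sum_{t=1}^k\bar\mu_t$.

\emph{Validation:} Put $d_j(x)=\|\mu_j(\cdot|x)-\hat\mu(\cdot|x)\|^2$. Let $V$ be the set of $j$ with $k^{-1}\sum_{i=k+1}^{2k}d_j(x_i)\le\alpha/2$.
\end{algorithm}

The second part is a controller with $2B+2$ states that follows $\hat\mu$ and watches a group $J\subseteq V$. When the group disagrees too much with $\hat\mu$, it acts at random for a while.

\begin{algorithm}[H]
\caption{Monitor for a group $J$, with parameters $\beta>0$ and $T\in\mathbb N$.}\label{alg:mon}
\emph{Initialization:} Let $q=\beta/h$ and $B=\lceil\sqrt{T/\beta}\rceil$. Draw a standard Gaussian vector $\bs\in\mathbb R^J$ once, and put
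\[
f(x)=\frac{B}{\beta^2T}\sum_{j\in J}\sigma_jd_j(x).
\]
The memory set is $\{\mathsf{explore}\}\cup\{-B,\dots,B\}$. Start in $\mathsf{explore}$.

\emph{Memory $\mathsf{explore}$:} Take a uniformly random action. Move to memory $0$ with probability $q$.

\emph{Memory $y$:} Draw the action from $\hat\mu(\cdot|x)$. Round $y+f(x)$ at random, without bias, to an adjacent integer $y^+$. Move to $\mathsf{explore}$ if $|y^+|>B$ (an \emph{alarm}) or if an independent event of probability $1/T$ occurs (a \emph{timeout}). Otherwise move to $y^+$.
\end{algorithm}

The third part chooses among controllers $\Ct_1,\dots,\Ct_G$ that share a memory set of size $M_0$ and whose closed-loop chains have condition number at most $\Lambda$. It advances a level when it reproduces the next demonstration in a fixed list. As we shall see, it then spends time on each $\Ct_g$ nearly in proportion to the likelihood of the list under $\eta_{\Ct_g}$, a likelihood that it cannot compute.

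\begin{algorithm}[H]
\caption{Selector, using $k_0$ further demonstrations $z_1,\dots,z_{k_0}$.}\label{alg:sel}
\emph{Initialization:} Let
\[
\nu=\frac1{2k_0G|\X|H},\qquad \Lambda_0=(k_0+1)G(2/\nu)^{k_0+1},\qquad\lambda=\frac1{2k_0\Lambda\Lambda_0}.
\]
The memory is $(g,i,s)$, with $1\le g\le G$ and level $0\le i\le k_0$. Start anywhere.

\emph{Action:} Use $\Ct_g$ with memory $s$ to draw the action $a$ and the next $s$.

\emph{Update:} With probability $1-\lambda$, keep $(g,i)$. Otherwise choose one of three moves:
\begin{itemize}
\item With probability $1/2$, increase $i$ by one if $i<k_0$ and $(x,a)=z_{i+1}$.
\item With probability $\nu/2$, decrease $i$ by one if $i>0$, or redraw $g$ uniformly if $i=0$.
\item With the remaining probability, do nothing.
\end{itemize}
\end{algorithm}

\section{Estimation performance}\label{sec:est}

Let $D=\E_{x\sim\pi^*}\KL(\mu^*(\cdot|x)\,\|\,\hat\mu(\cdot|x))$ be the excess log-loss of $\hat\mu$. The following facts about Algorithm~\ref{alg:est} follow from standard arguments.

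\begin{lemma}\label{lem:est}
With probability at least $1-\delta$,
\begin{equation}\label{eq:good}
D\le\alpha,\qquad j^*\in V,\qquad \E_{\pi^*}d_j\le\alpha\ \text{ for all }j\in V.
\end{equation}
\end{lemma}
\begin{proof}
The product $\prod_{t\le k}\bar\mu_t(a_t|x_t)$ equals $N^{-1}\sum_j\prod_{t\le k}\mu_j(a_t|x_t)$. Hence
\[
\sum_{t\le k}\log\frac{\mu^*(a_t|x_t)}{\bar\mu_t(a_t|x_t)}\le\log N .
\]
Taking expectations and using convexity gives $\E D\le(\log N)/k\le\alpha\delta/8$. Pinsker's inequality gives $\E_{\pi^*}d_{j^*}\le D/2$. By Markov's inequality, each of the first two claims fails with probability at most $\delta/8$.

Condition on $\hat\mu$. By the Chernoff bound, an index with $\E_{\pi^*}d_j>\alpha$ enters $V$ with probability at most $e^{-k\alpha/8}=(2N)^{-1/\delta}$. So the third claim fails with probability at most $2^{-1/\delta}\le\delta/2$.
\end{proof}

\section{Bounds on Regret}\label{sec:main}

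\subsection{Main Result}

Put $\Psi(N,M)=\max\{N/M^2,\ (N/M)^{2/3}\}$.

\begin{thm}\label{thm:main}
Let $H\ge2$, $\kappa\ge3\ell$ and $0<\varepsilon\le1/200$. For all $N\ge2$ and $1\le M\le N$,
\[
\frac{c\,\Psi(N,M)}{\log N}\ \le\ m^*(N,M)\ \le\ \Psi(N,M)\cdot\mathrm{poly}(h,1/\varepsilon,\log N),
\]
where $c>0$ and the polynomial are absolute. The lower bound holds with two actions, $\tau(\bP_*)\le2/3$ and $\Pi\subseteq\mathcal B(N,1,2\log N)$.
\end{thm}

For fixed $h$ and $\varepsilon$, polylogarithmically many demonstrations therefore suffice exactly when $M\ge N/\mathrm{polylog}(N)$. At this end of the curve, the dependence on $h$ can be removed.

\begin{thm}\label{thm:free}
For every $m\ge1$, some learner returns a controller with at most $N(m+1)$ states and
\[
\E\,\Reg\le6\sqrt{\log(2N)/m},
\]
whatever the values of $H$, $\ell$ and $\kappa$. The same holds for the class $\mathcal B(n,r,K)$ with $N=n^r\big(1+8rK\kappa(m+1)^2\big)^r$.
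\end{thm}

Both upper bounds are proved for $\E\|\eta_\Ct-\eta^*\|$, so one controller serves all reward functions at once.

\subsection{Sparse Boltzmann Experts}

Theorem~\ref{thm:free} uses about $r\log_2n$ bits for $\mathcal B(n,r,K)$. The leading constant cannot be improved.

\begin{thm}\label{thm:sparse}
Let $n\ge2$, $1\le r\le n$, $0<\gamma\le1$, and suppose that
\[
M\le n^{(1-\gamma)r},\qquad 1\le m\le \frac{c\,\gamma\,n^{\gamma/6}}{(r^2\log n)^{1/3}},
\]
where $c>0$ is a small absolute constant. There are features, for two actions, such that every learner of $M$-state controllers has $\E\,\Reg\ge\gamma/32$ for some MDP and some expert in $\mathcal B(n,r,2\log n)$ with $\tau(\bP_*)\le2/3$.
\end{thm}

To compare the two results, fix a small $\varepsilon$ and let $r$, $K\ge2\log n$ and $\kappa\ge3\ell$ be at most polylogarithmic in $n$. With $(1+o(1))r\log_2n$ bits, $O(\varepsilon^{-2}r\log n)$ demonstrations give regret $\varepsilon$. With $(1-33\varepsilon)r\log_2n$ bits, $n^{\Omega(\varepsilon)}$ demonstrations are needed.

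\section{Proof of the Upper Bounds}\label{sec:upper}

We start with two tools. Part (a) of the first is a standard perturbation bound~\cite{Sen}, and part (c) is the decomposition used in \cite{HLZP}.

\begin{lemma}\label{lem:pert}
Let $0<b\le1$.
\begin{enumerate}
\item[(a)] If $\tau(\bP^t)\le1-b$, then $\chi(\bP)\le t/b$. If $\chi(\bP)<\infty$, then $\bP$ has a unique stationary distribution $\pi$, and $\|w-\pi\|\le\chi(\bP)\|w-w\bP\|$ for every distribution $w$.
\item[(b)] If $\mu\ge b\mu^*$ pointwise, then $\tau(\bP_\mu^\ell)\le1-b^\ell\ell/\kappa$ and $\chi(\bP_\mu)\le\kappa/b^\ell$.
\item[(c)] If $w$ is the state marginal of $\eta_\Ct$ and $\chi(\bP_\mu)<\infty$, then
\[
\|\eta_\Ct-\eta_\mu\|\le2\chi(\bP_\mu)\,\|\eta_\Ct-w\otimes\mu\|.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
A stochastic matrix contracts zero-sum vectors by the factor $\tau$, so $\tau$ is submultiplicative. Together with $w-\pi=\sum_{t\ge0}(w-w\bP)\bP^t$, this gives (a). For (b), note that $\bP_\mu^\ell\ge b^\ell\bP_*^\ell$ and that $1-\tau$ is the least overlap of two rows. For (c), we have $w(y)=\sum_{x,a}\eta_\Ct(x,a)P(y|x,a)$, so $\|w-w\bP_\mu\|\le\|\eta_\Ct-w\otimes\mu\|$. Now use (a) and $\|w\otimes\mu-\eta_\mu\|=\|w-\pi_\mu\|$.
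\end{proof}

\begin{lemma}\label{lem:cycle}
Let stopping times divide time into cycles, and suppose the conditional expected time to the end of the current cycle never exceeds $L$. Let $Z_t\in[-1,1]$ be adapted. Suppose that the sum of $Z_t$ over each cycle after the first has nonpositive expectation given the history before that cycle. Then $\E\sum_{t\le t_0}Z_t\le2L$ for all $t_0$.
\end{lemma}
\begin{proof}
The sum over the cycles after the first that begin by time $t_0$ has nonpositive expectation. It differs from $\sum_{t\le t_0}Z_t$ only by terms from the first cycle and from the overshoot of the last.
\end{proof}

\subsection{The Monitor}

\begin{lemma}\label{lem:mon}
Let $\Ct$ be the monitor for $J\subseteq V$, with $\beta\le1/(8h)$ and
\begin{equation}\label{eq:T}
64h\beta^{-6}(1+|J|\alpha)\le T\le\beta^2/\alpha .
\end{equation}
Its closed-loop chain has condition number at most $4Th$. If \eqref{eq:good} holds and $j^*\in J$, then $\E_{\bs}\|\eta_\Ct-\eta^*\|\le15\kappa\sqrt{\beta h}$.
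\end{lemma}
\begin{proof}
\emph{Exploration.} Let $\bP_0$ and $\pi_0$ belong to the uniform policy, which dominates $\mu^*/H$. By Lemma~\ref{lem:pert}(b), $\tau(\bP_0^\ell)\le1-\ell/h$ and $\chi(\bP_0)\le h$. Also $\pi_0=\pi_0\bP_0^\ell\ge H^{-\ell}\pi_0\bP_*^\ell$. By \eqref{eq:mix}, the overlap of $\pi_0$ and $\pi^*$ is therefore at least $1/h$.

From any state and memory, the next memory is $\mathsf{explore}$ with probability at least $1/T$. It remains so for $\ell$ more steps with probability $(1-q)^\ell\ge1/2$. Any two rows of the $(\ell+1)$-step closed-loop matrix thus have overlap at least $\ell/(2Th)$. Lemma~\ref{lem:pert}(a) gives the first claim.

For the second claim, call a maximal period with integer memory a \emph{run}. Let $X_1,X_2,\dots$ follow $\hat\mu$ from a fixed initial law, and put $\bv_t=\sum_{i\le t}(d_j(X_i))_{j\in J}$. If it is never stopped, the counter equals
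\[
Y_t=\frac{B}{\beta^2T}\,\bs'\bv_t+\xi_t .
\]
The path is independent of $\bs$. Given both, $\xi_t$ is a sum of $t$ independent centered rounding errors, each of variance at most $1/4$. A run is this process stopped at the first alarm or at an independent geometric time of mean $T$.

\emph{Detection.} Let $e(\bs)$ be the expected sum of $d_{j^*}(X_t)$ over a run started from $\pi_0$. Let $t_1$ be the first time at which the $j^*$ coordinate of $\bv_t$ reaches $\beta T$. Condition on a path with $t_1<\infty$. Then $\bs'\bv_{t_1}$ is Gaussian with standard deviation at least $\beta T$. The event $|Y_{t_1}|\le B$ requires $|\bs'\bv_{t_1}|\le2\beta^2T$ or $|\xi_{t_1}|>B$. By the bound on the Gaussian density and Chebyshev's inequality, the run continues past $t_1$ with probability at most
\[
e^{-t_1/T}\Big(2\beta+\frac{\beta t_1}{4T}\Big)\le2\beta .
\]
The sum up to $t_1$ is at most $\beta T+1$, and a surviving run has expected remaining length at most $T$. Hence
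\begin{equation}\label{eq:det}
\E_{\bs}e(\bs)\le\beta T+1+2\beta T\le4\beta T .
\end{equation}

\emph{False alarms.} Suppose first that the path follows the expert from $\pi^*$. For $t>i$ and $j\in J$ we have $\E[d_j(X_t)|X_i]\le\alpha+\tau(\bP_*^{t-i})$. Since $\chi(\bP_*)\le\kappa$, condition \eqref{eq:T} gives
\[
\E\|\bv_T\|_2^2\le2|J|T\alpha(T\alpha+\kappa)\le4\kappa|J|\alpha T\le\beta^6T^2/16 .
\]
The coordinates of $\bv_t$ are nonnegative and nondecreasing, so $\|\bv_t-\bv_i\|_2^2\le\|\bv_t\|_2^2-\|\bv_i\|_2^2$ for $i\le t$.

The Sudakov--Fernique inequality~\cite{Ver} states that, of two centered Gaussian processes, one whose increments all have smaller variance has a smaller expected maximum. Compare $\bs'\bv_t$, $0\le t\le T$, with Brownian motion at the times $\|\bv_t\|_2^2$. This gives $\E_{\bs}\max_{t\le T}|\bs'\bv_t|\le2\|\bv_T\|_2$, and the mean of the right side is at most $\beta^3T/2$.

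An alarm within $T$ steps requires $\max_{t\le T}|\bs'\bv_t|>\beta^2T/2$ or $\max_{t\le T}|\xi_t|>B/2$. By the inequalities of Markov and Kolmogorov, each event has probability at most $\beta$.

Now let the path follow $\hat\mu$ from $\pi^*$. The relative entropy of the expert's $T$-step law with respect to this law is at most $TD\le\beta^2$, so probabilities change by at most $\beta$. Let $F(\bs)$ be the probability of an alarm within $T$ steps under $\hat\mu$, ignoring timeouts. We have shown that $\E_{\bs}F(\bs)\le3\beta$. Thus $F(\bs)\le1/(2h)$ except with probability $6\beta h$.

Fix such a $\bs$. By the overlap bound, a path started from $\pi_0$ has no alarm in $T$ steps with probability at least $1/h-F(\bs)\ge1/(2h)$. A run from $\pi_0$ therefore has expected length at least $(1-e^{-1})T/(2h)\ge T/(4h)$.

\emph{Long-run average.} A cycle consists of an exploration period and the following run. Whatever the history, the law of the first state of that run is within $q\sum_{t\ge1}\tau(\bP_0^t)\le\beta$ of $\pi_0$. Charge each step the squared distance between the action laws of the controller and of the expert. The charge is $d_{j^*}(X_t)$ in a run and at most $1$ otherwise. Given the history, a cycle has expected charge at most
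\[
1/q+e(\bs)+\beta T\le e(\bs)+2\beta T
\]
and expected length at least $T/(4h)-\beta T\ge T/(8h)$. By Lemma~\ref{lem:cycle}, the long-run average charge is at most $8h(e(\bs)/T+2\beta)$.

Average over $\bs$, using \eqref{eq:det} and the bound $1$ on the exceptional event. The mean long-run charge is at most $48\beta h+6\beta h=54\beta h$. By convexity, $\E_{\bs}\|\eta_\Ct-w\otimes\mu^*\|\le\sqrt{54\beta h}$, where $w$ is the state marginal of $\eta_\Ct$. Lemma~\ref{lem:pert}(c) with $\mu=\mu^*$ finishes the proof.
\end{proof}

\subsection{The Selector}

\begin{lemma}\label{lem:sel}
Write $\eta_g=\eta_{\Ct_g}$. The selector $\Ct$ has $M_0G(k_0+1)$ states, and
\[
\E\|\eta_\Ct-\eta^*\|\le(k_0+1)\min_g\|\eta_g-\eta^*\|+5\sqrt{\log(2G)/k_0}.
\]
\end{lemma}
\begin{proof}
Fix the demonstrations. Let $\bG$ be the transition matrix on labels $(g,i)$ obtained by drawing $(x,a)$ from $\eta_g$ and choosing among the three moves. By detailed balance, it has the stationary distribution
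\begin{equation}\label{eq:post}
w_0(g,i)\ \propto\ \nu^{-i}\prod_{t\le i}\eta_g(z_t).
\end{equation}
From any label, $k_0+1$ steps lead to $(1,0)$ with probability at least $(\nu/2)^{k_0+1}/G$. So $\chi(\bG)\le\Lambda_0$.

The Ces\`aro limit of the selector's closed-loop chain is a stationary distribution of that chain. Let $w$ be its marginal on labels and $\omega_{g,i}$ the conditional law of $(x,s)$. Let $\bP^{(g)}$ be the closed-loop matrix of $\Ct_g$. Freezing the label changes each row of the selector's matrix by at most $\lambda$, so
\[
\sum_{g,i}w(g,i)\,\|\omega_{g,i}-\omega_{g,i}\bP^{(g)}\|\le\lambda .
\]
By Lemma~\ref{lem:pert}(a), the stationary law of $(g,i,x,a)$ is within $\lambda\Lambda$ of $w(g,i)\eta_g(x,a)$.

Let $w^+$ be the law of the next label, given that a move is chosen. Stationarity says that $w=(1-\lambda)w+\lambda w^+$, so $w=w^+$. Hence $\|w-w\bG\|\le\lambda\Lambda$, and $\|w-w_0\|\le\lambda\Lambda\Lambda_0$. It follows that
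\begin{equation}\label{eq:mixture}
\Big\|\eta_\Ct-\sum_{g,i}w_0(g,i)\eta_g\Big\|\le2\lambda\Lambda\Lambda_0=1/k_0 .
\end{equation}

The rest is a classical posterior concentration argument. Suppose $\eta_1$ is closest to $\eta^*$. At a cost of $(k_0+1)\|\eta_1-\eta^*\|$, we may replace $\eta^*$ by $\eta_1$ both as the target and as the law of the demonstrations. By \eqref{eq:post},
\[
w_0(g,i)\le\frac{w_0(g,i)}{w_0(1,k_0)}=\prod_{t\le i}\frac{\eta_g(z_t)}{\eta_1(z_t)}\prod_{t>i}\frac{\nu}{\eta_1(z_t)} .
\]
The right side has expectation at most $(2k_0G)^{-(k_0-i)}$. So the levels $i<k_0$ have total expected weight at most $1/k_0$.

For $i=k_0$, a weight that is at most $1$ and at most the ratio is at most the square root of the ratio. With $\Delta_g=\|\eta_g-\eta_1\|$, this gives
\[
\E\,w_0(g,k_0)\le\Big(\sum_z\sqrt{\eta_g(z)\eta_1(z)}\Big)^{k_0}\le(1-\Delta_g^2)^{k_0/2}\le e^{-k_0\Delta_g^2/2}.
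\]
Let $\Delta=\sqrt{2\log(2G)/k_0}$. Since $ue^{-k_0u^2/2}$ decreases for $u\ge\Delta$,
\[
\E\sum_gw_0(g,k_0)\Delta_g\le\Delta+G\Delta e^{-k_0\Delta^2/2}=3\Delta/2 .
\]
With \eqref{eq:mixture}, the total error is at most $2/k_0+3\Delta/2\le5\sqrt{\log(2G)/k_0}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Let $\zeta=1/(4\kappa(m+1)^2)$ and mix each policy with the uniform policy, giving the latter weight $\zeta$. By Lemma~\ref{lem:pert}(b), all the mixtures have condition number at most $\Lambda=\kappa(H/\zeta)^\ell$. One of them is within $2\zeta$ of $\mu^*$ at every state. By Lemma~\ref{lem:pert}(c), its state-action distribution is within $4\kappa\zeta=(m+1)^{-2}$ of $\eta^*$. Apply Lemma~\ref{lem:sel} with $M_0=1$, $G=N$ and $k_0=m$.

For $\mathcal B(n,r,K)$, first round the entries of $\bt$ toward zero to multiples of $\zeta/r$. This leaves at most $n^r(1+2rK/\zeta)^r$ policies. Rounding changes differences of logits by at most $\zeta$, and so changes each action law by at most $\zeta$. The same argument applies.
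\end{proof}

\subsection{The Upper Bound in Theorem~\ref{thm:main}}

Run Algorithm~\ref{alg:est} with $\delta=\varepsilon/4$, and return any policy if $V$ is empty. It suffices to obtain expected error $\varepsilon/2$ when \eqref{eq:good} holds. Put
\[
k_0=\lceil400\varepsilon^{-2}\log(2N)\rceil,\qquad
\beta=\frac{\varepsilon^2}{3600(k_0+1)^2\kappa^2h},\qquad A=128h\beta^{-8}.
\]
Both $k_0$ and $A$ are bounded by polynomials in $h$, $1/\varepsilon$ and $\log N$.

\emph{Case $M\le2A$.} Use the normalized maximum likelihood policy $\mu(a|x)=\max_{j\in V}\mu_j(a|x)/Z(x)$, where $Z(x)\in[1,H]$ is the normalizer. Then $\mu\ge\mu^*/H$, so $\chi(\bP_\mu)\le h$. Moreover
\[
\|\mu(\cdot|x)-\mu^*(\cdot|x)\|\le Z(x)-1=\sum_a\max_{j\in V}\big(\mu_j(a|x)-\hat\mu(a|x)\big)\le H\Big(\sum_{j\in V}d_j(x)\Big)^{1/2}.
\]
Lemma~\ref{lem:pert}(c), with the expert as the controller, gives $\|\eta_\mu-\eta^*\|\le2hH\sqrt{N\alpha}$. Choose the least $k$ that makes this at most $\varepsilon/2$. Since $N\le4A^2\Psi(N,M)$, the sample size is as claimed.

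\emph{Case $M>2A$.} Let $M_1=M/(2A)$ and $\psi=\Psi(N,M_1)$. Then $1\le\psi\le N$ and $\psi\le4A^2\Psi(N,M)$. Choose the least $k$ with $\alpha\le1/(3A\psi)$. The sample size $2k+k_0$ is again as claimed.

Let $N_0=\min\{N,\lceil\psi^2\rceil\}$, so that $\psi\le N_0\le2\psi^2$. Split $V$ into $G\le\lceil N/N_0\rceil$ groups of size at most $N_0$. Build a monitor for each group with $T=\lceil64h\beta^{-6}(1+N_0\alpha)\rceil$. Condition \eqref{eq:T} holds because
\[
T\alpha/\beta^2\le A\alpha(1+N_0\alpha)\le\tfrac13+\tfrac29 .
\]
Combine the monitors by the selector with $\Lambda=4Th$. By Lemmas~\ref{lem:mon} and~\ref{lem:sel}, the expected error is at most
\[
15(k_0+1)\kappa\sqrt{\beta h}+5\sqrt{\log(2N)/k_0}\le\varepsilon/2 .
\]
Since $G\le2N/N_0$ and $2B+2\le6\sqrt{T/\beta}$, the number of states is
\[
G(k_0+1)(2B+2)\le A\frac N{N_0}\sqrt{1+N_0\alpha}\le\frac{\sqrt2\,AN}{\sqrt{N_0\psi}} .
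\]
If $N_0=N$, then $N/\sqrt{N_0\psi}=\sqrt{N/\psi}\le M_1$. Otherwise $N/\sqrt{N_0\psi}\le N/\psi^{3/2}\le M_1$. In both cases there are at most $M$ states.\qed

\section{A trap example and the lower bounds}\label{sec:lower}

\subsection{Environment and Expert}

Let $\X=\{0,1\}^n$ and $\A=\{0,1\}$. Fix $\rho$ with $1/n\le\rho\le1/200$ and put $p=\rho/(2r)$. Let $Q$ be the law of $n$ independent Bernoulli$(p)$ bits, and let $Q_i$ be $Q$ conditioned on $x_i=1$.

An instance is given by a set $I\subseteq\{1,\dots,n\}$ of size $r$. A state is \emph{bad} if $x_i=1$ for some $i\in I$, and \emph{good} otherwise. The reward is $1$ in good states and $0$ in bad ones. A \emph{restart} occurs after action $1$, and with probability $\rho$ after action $0$. The next state is drawn from
\[
\begin{cases}
\frac12Q+\frac1{2r}\sum_{i\in I}Q_i&\text{after a restart},\\
Q&\text{if there is no restart and $x$ is good},\\
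Q_{i(x)}&\text{if there is no restart and $x$ is bad},
\end{cases}
\]
where $i(x)$ is the least $i\in I$ with $x_i=1$. Action $1$ is thus the quick way out of the bad states, and it is harmful in the good ones. Every policy induces an irreducible aperiodic chain, as \cite{HLZP} requires.

The features are $\phi_j(x,1)=x_j$ and $\phi_j(x,0)=1/(2r)$. The expert has weight $2\log n$ on $I$ and $0$ elsewhere. It takes action $0$ in good states and action $1$ in bad ones, except with probability at most $1/n\le\rho$. Every row of $\bP_*$ dominates $Q/3$, so $\tau(\bP_*)\le2/3$.

Under the expert, let $b$ be the stationary probability of a bad state, and let $u$ be that of drawing the state from one of the $Q_i$. Then $b\le u+\rho/2$ and $u\le\rho+2b/3$. Hence $u\le4\rho$ and $b\le5\rho$. If $\eta_0$ is the law of $(x,0)$ with $x\sim Q$, then
\begin{equation}\label{eq:null}
\|\eta^*-\eta_0\|\le u+b+\rho\le10\rho .
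\end{equation}

Fix a controller. Start it with memory $s$, feed it independent inputs from $Q$, and stop at the first restart. Let $U(s)$ be the expected number of inputs. Define $U_i(s)$ in the same way with inputs from $Q_i$. These numbers lie in $[1,1/\rho]$ and do not depend on $I$. Let $\bW$ and $\bW_i$ be the corresponding substochastic matrices of memory transitions without a restart. With $\mathbf e$ the vector of ones,
\[
U=(\bI-\bW)^{-1}\mathbf e,\qquad U_i=(\bI-\bW_i)^{-1}\mathbf e .
\]
A successful controller must restart much sooner in bad states than in good ones. The next lemma makes this precise.

\begin{lemma}\label{lem:red}
Let $0<c_0\le1$ and $\rho=c_0/(200m)\ge1/n$. Suppose that for every $M$-state controller, at least half of the sets $I$ satisfy
\begin{equation}\label{eq:blind}
\frac1r\sum_{i\in I}U_i(s)\ge c_0\,U(s)\quad\text{for all }s .
\end{equation}
Then every learner of $M$-state controllers from $m$ demonstrations has $\E\,\Reg\ge c_0/8$ for some $I$.
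\end{lemma}
\begin{proof}
Divide time into cycles at the restarts, and consider a cycle that begins with memory $s$. Within a cycle, a bad state is followed only by bad states. So good states occur only if the cycle starts from $Q$, and their expected number is at most $U(s)/2$.

A cycle that starts from $Q_i$ is entirely bad. It agrees with the experiment defining $U_i(s)$ until another coordinate in $I$ equals $1$. In that experiment, this happens with probability at most $rpU_i(s)$, and the expected remaining length is at most $1/\rho$. The cycle therefore has expected length at least $(1-rp/\rho)U_i(s)=U_i(s)/2$.

Under \eqref{eq:blind}, a cycle thus contains at least $c_0U(s)/4$ bad states in expectation. Apply Lemma~\ref{lem:cycle} with $Z_t=c_0/2$ in good states and $Z_t=-1$ in bad ones. The long-run fraction of bad states is at least $c_0/(2+c_0)\ge c_0/3$.

Now draw $I$ uniformly. If the demonstrations came from $\eta_0$, the controller would be independent of $I$, and \eqref{eq:blind} would hold with probability at least $1/2$. By \eqref{eq:null}, it holds for the true demonstrations with probability at least $1/2-10m\rho\ge0.45$. The expected regret is at least $0.15c_0-5\rho\ge c_0/8$.
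\end{proof}

\subsection{The Lower Bound in Theorem~\ref{thm:main}}

Take $r=1$. We bound the total sensitivity of the memory states to a typical coordinate. We then absorb this sensitivity into a convex function of $U$, much as local times enter Tanaka's formula. Each strongly sensitive state receives a kink, and one quadratic term handles all the others.

\begin{lemma}\label{lem:key}
Suppose $np\ge200M\min\{M,\rho^{-1/2}\}\log(1/\rho)$. Then for every $M$-state controller, at least half of the indices $i$ satisfy $U_i(s)\ge U(s)/17$ for all $s$.
\end{lemma}
\begin{proof}
\emph{Sensitivity of one state.} Let $F:\X\to[0,1/\rho]$ have $\E_QF\ge1$. The distribution $FQ/\E_QF$ has relative entropy at most $\log(1/\rho)$ with respect to $Q$. Its $i$th bit has mean $p\,\E_{Q_i}F/\E_QF$. Relative entropy with respect to a product law is at least the sum of the relative entropies of the marginals. For Bernoulli laws with means $\tilde p$ and $p$, it is at least $(\sqrt{\tilde p}-\sqrt p)^2$. Hence
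\begin{equation}\label{eq:chang}
\sum_i\Big(\sqrt{\E_{Q_i}F/\E_QF}-1\Big)^2\le\frac{\log(1/\rho)}p .
\end{equation}

Take one step from memory $s$. Let $u^+=U(s^+)$ if there is no restart, and $u^+=0$ otherwise. Put $\Delta=u^+-U(s)$, so that $\E_Q\Delta=-1$. Define
\[
F_+(x)=1+\E[\max\{\Delta,0\}\,|\,x],\qquad F_-(x)=\E[\max\{-\Delta,0\}\,|\,x].
\]
Both functions take values in $[0,1/\rho]$, and $\E_QF_+=\E_QF_-\ge1$. Put
\[
b_{i,s}=\frac{|\E_{Q_i}F_+-\E_{Q_i}F_-|}{\E_{Q_i}F_++\E_{Q_i}F_-}\in[0,1].
\]
Since $\E_{Q_i}(F_+-F_-)=1+\E_{Q_i}\Delta$ and $\E_{Q_i}(F_++F_-)=1+\E_{Q_i}|\Delta|$,
\begin{equation}\label{eq:drift}
\E_{Q_i}\Delta\ge-2-b_{i,s}\,\E_{Q_i}|\Delta| .
\end{equation}
For $y,z\ge0$ not both zero, Cauchy--Schwarz applied to $y-z=z(y-1)-y(z-1)$ and to $y+z$ gives
\[
\Big(\frac{y^2-z^2}{y^2+z^2}\Big)^2\le2\big[(y-1)^2+(z-1)^2\big].
\]
Take $y^2=\E_{Q_i}F_+/\E_QF_+$ and $z^2=\E_{Q_i}F_-/\E_QF_-$. By \eqref{eq:chang}, $\sum_ib_{i,s}^2\le4\log(1/\rho)/p$.

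\emph{A typical coordinate.} Summing over $s$, we find that at least half of the indices $i$ satisfy
\[
\sum_sb_{i,s}^2\le\omega,\qquad\text{where }\ \omega=\frac{8M\log(1/\rho)}{np}.
\]
Fix such an $i$, write $b_s=b_{i,s}$, and let $S=\{s:b_s>\sqrt\rho\}$. The hypothesis says that $25\omega\min\{M,\rho^{-1/2}\}\le1$. Therefore
\[
\sum_{s\in S}b_s\le\min\{\sqrt{M\omega},\ \omega/\sqrt\rho\}\le1/5 .
\]

\emph{The convex function.} Define
\[
\Phi(u)=2u+\rho u^2+5\sum_{t\in S}b_t\big(|u-U(t)|-U(t)\big).
\]
Then $\Phi(0)=0$ and $\Phi(u)\ge u$ for $u\ge0$. Fix $s$. Keep the term $t=s$, if present, and bound the other absolute values below by supporting lines at $U(s)$. This gives
\[
\Phi(u^+)-\Phi(U(s))\ge g_s\Delta+\rho\Delta^2+5b_s\mathbf 1\{s\in S\}|\Delta|,
\]
where, with $\mathrm{sign}(0)=0$,
\[
g_s=2+2\rho U(s)+5\sum_{t\in S}b_t\,\mathrm{sign}(U(s)-U(t))\in[1,5].
\]
Let $v=\E_{Q_i}|\Delta|$. By \eqref{eq:drift} and Jensen's inequality,
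\[
\E_{Q_i}\Phi(u^+)-\Phi(U(s))\ge-10+\rho v^2-5b_s\mathbf 1\{s\notin S\}v\ge-10+\rho v^2-5\sqrt\rho\,v\ge-17 .
\]
As $\Phi(0)=0$, this reads $(\bI-\bW_i)(\Phi\circ U)\le17\,\mathbf e$. The matrix $(\bI-\bW_i)^{-1}$ is nonnegative, so $U\le\Phi\circ U\le17\,U_i$.
\end{proof}

Now take $n=N$, $c_0=1/17$ and $\rho=1/(3400m)$, and let $\Pi$ consist of the $N$ possible experts. For a large absolute constant $C$, the condition
\[
N\ge C\,mM\min\{M,\sqrt m\}\log(2m)
\]
implies both $\rho\ge1/n$ and the hypothesis of Lemma~\ref{lem:key}. Lemma~\ref{lem:red} then gives expected regret at least $1/136>\varepsilon$. These instances satisfy \eqref{eq:mix} because $\kappa\ge3\ell$.

The condition must therefore fail at $m=m^*(N,M)$. Thus
\[
m\log(2m)>\frac{N}{CM^2}\qquad\text{and}\qquad m^{3/2}\log(2m)>\frac{N}{CM}.
\]
If $m\le N$, these give $m\ge c\,\Psi(N,M)/\log N$. If $m>N$, the same bound is trivial. This completes the proof of Theorem~\ref{thm:main}.\qed

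\subsection{Proof of Theorem~\ref{thm:sparse}}

We show that a controller, from any one memory state, reacts quickly to only a few coordinates. Let $c_0=\gamma/4$ and $\rho=\gamma/(800m)$, and put $L=4r\log(M+1)/\rho^3$. We have $\log(M+1)\le2r\log n$. For a small enough $c$, the assumption on $m$ therefore gives
\[
1/\rho\le L\le n^{\gamma/2}/4 .
\]
In particular $\rho\ge1/n$.

The outcome $O$ of one step from memory $t$ is a restart or a next memory, so it has at most $M+1$ values. Let $\delta_{i,t}$ be the distance between its laws under $Q_i$ and under $Q$. The input bits are independent under $Q$, so their mutual informations with $O$ sum to at most $\log(M+1)$. By Pinsker's inequality, the $i$th of them is at least $2p\delta_{i,t}^2$. Hence $\sum_i\delta_{i,t}^2\le\log(M+1)/(2p)$.

Next,
\[
U_i-U=(\bI-\bW)^{-1}(\bW_i-\bW)U_i .
\]
Entry $t$ of $(\bW_i-\bW)U_i$ has absolute value at most $\delta_{i,t}/\rho$. Row $s$ of $(\bI-\bW)^{-1}$ is nonnegative, has sum $U(s)$ and does not depend on $i$. By Jensen's inequality,
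\[
\sum_i\Big(\frac{U_i(s)}{U(s)}-1\Big)^2\le\frac{\log(M+1)}{2p\rho^2}=\frac L4 .
\]
So each set $E_s=\{i:U_i(s)<U(s)/2\}$ has at most $L$ elements.

For a uniformly random $I$, the probability that $|I\cap E_s|\ge(1-\gamma/2)r$ for some $s$ is at most
\[
M\,2^r(L/n)^{(1-\gamma/2)r}\le\big(2Ln^{-\gamma/2}\big)^r\le1/2 .
\]
Outside this event, for every $s$, at least $\gamma r/2$ elements of $I$ have $U_i(s)\ge U(s)/2$. This gives \eqref{eq:blind} with $c_0=\gamma/4$, and Lemma~\ref{lem:red} proves the theorem.\qed

\section{Conclusion}\label{sec:concl}

We determined, up to logarithmic factors, how many demonstrations are needed to imitate a fast-mixing expert with a given amount of run-time memory. Logarithmically many are enough to predict the expert's actions. They are enough to match its average reward, in the worst case, only if the controller has about as many bits of memory as it takes to name the expert.

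The results have limitations. They concern the average reward, as in \cite{HLZP}. The lower bound of Theorem~\ref{thm:main} already applies after $O(m)$ steps, because Lemma~\ref{lem:cycle} is not asymptotic. The selector, in contrast, can have an extremely long transient, and we do not know whether the branch $(N/M)^{2/3}$ is attainable at horizons polynomial in $N$. Our learners enumerate the policy class, and we have not optimized the dependence on $h$ and $\varepsilon$. Finally, for Boltzmann experts with $r\ge2$ we have located the memory threshold but not the whole curve below it.

\end{document}
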